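# Functional sufficient dimension reduction: Minimax rates for non-Gaussian indices and weakly dependent scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional sliced inverse regression (SIR) and sliced average variance estimation (SAVE) are known to attain the minimax rate of functional linear regression. We determine how far this rate can be improved when the indices have no Gaussian component and the principal component scores are weakly dependent. In that case the linearity condition itself forces the index functions to be smooth. Under moment, eigenvalue and coverage conditions, we obtain matching upper and lower bounds for polynomially mixing, exponentially mixing and independent scores. The last rate is parametric, and no smoothness needs to be assumed. For SIR we also find how the linear regression rate returns when linearity is only approximate. For independent sub-exponential scores and known covariance, we find the rate as the excess kurtosis of the index vanishes. Its exponent jumps when the kurtosis reaches order $1/n$.

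*Keywords:* Convergence rates; Functional data; Linearity condition; Minimax lower bound; Stein's method

## 1. Introduction

Suppose that $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a random curve $X\in L_2[0,1]$ and a response $Y$. Let the covariance eigenvalues of $X$ decay as $j^{-\alpha}$. In functional linear regression, a slope with principal component coefficients $O(j^{-b})$ has the minimax squared error
$$n^{-(2b-1)/(\alpha+2b)} \tag{1}$$
(Hall and Horowitz, 2007). With normal errors, the lower bound uses the law of $X$ only through its covariance.

Sufficient dimension reduction assumes only that
$$Y\perp\!\!\!\perp X\mid U,\qquad U=(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle)^T, \tag{2}$$
and seeks the effective dimension reduction (e.d.r.) space $\mathcal S=\mathrm{span}(\beta_1,\dots,\beta_K)$. The standard methods are SIR (Li, 1991; Ferré and Yao, 2003) and SAVE (Cook and Weisberg, 1991). Both require the *linearity condition*, that $E(X|U)$ be linear in $U$. Lian (2015) proved that their ridge-regularized functional versions attain (1). Chen et al. (2023) treated SIR with a continuous response and proved a matching lower bound, over a class that contains Gaussian predictors.

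The linearity condition, however, ties $\mathcal S$ to the law of $X$, so it may carry information about $\mathcal S$. It holds in every direction only for elliptical laws (Eaton, 1986). For linear forms in independent variables it is known to be very restrictive (Kagan et al., 1973, Chapter 5), and our structural statements for independent scores are close to those classical characterizations. The usual defence is that linearity holds approximately for most directions in high dimension (Hall and Li, 1993; Leeb, 2013). That argument does not cover a functional index, whose variance comes mostly from a few leading scores.

We make three contributions. First, we prove a regularity theorem. If $U$ has no independent Gaussian component, linearity forces the index functions to decay as fast as the dependence between distant scores. The theorem allows approximate linearity and has a converse.

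Second, we derive the minimax rates for a finite-valued response, under fourth moment and coverage conditions. If the scores mix at rate $k^{-\nu}$, the exponent $b$ in (1) is replaced by $\max\{b,\nu+(1-\alpha)/2\}$, provided this exceeds $1/2$. Geometric mixing gives $(\log n)^{\alpha+1}/n$, and independence gives $1/n$. On these classes, dimension reduction can thus be polynomially *easier* than linear regression. An example shows that ridge-regularized SIR cannot realize the whole gain.

Third, we describe for SIR two ways in which (1) returns. It does so continuously as linearity is relaxed. It does so with a jump as the index approaches normality, a result we prove for independent sub-exponential scores and known covariance.

Section 2 states these results. Section 3 treats several functional predictors, and Section 4 is a discussion. All proofs are in the Appendix.

## 2. Functional SIR and SAVE with non-Gaussian indices

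### 2.1. Background

Let $EX=0$ and $\Gamma=E(X\otimes X)$, where $(x\otimes y)z=\langle x,z\rangle y$. Assume that $\Gamma$ is injective and write
$$X=\sum_{j\ge1}\lambda_j^{1/2}Z_j\phi_j,\qquad \lambda_1\ge\lambda_2\ge\dots>0 .$$
The scores $Z_j$ are uncorrelated with unit variance. Choose the basis of $\mathcal S$ so that $\mathrm{Var}(U)=I_K$. Then
$$U=\sum_j a_jZ_j,\qquad a_j=\lambda_j^{1/2}(\langle\beta_k,\phi_j\rangle)_{k\le K},\qquad \sum_ja_ja_j^T=I_K .$$
We use four quantities.

* The *tail of the indices* is $\tau(x)=(\sum_{j>x}|a_j|^2)^{1/2}$.
* The *linearity defect*, which vanishes exactly under the linearity condition, is
$$\delta=\sup_{v\in\ell_2,\,|v|=1}\Big\|E(v\cdot Z\mid U)-\sum_jv_j\,a_j\cdot U\Big\|_{L_2(P)} .$$
* The *mixing coefficient* $r(k)$, $k\ge0$, is the supremum over $j\ge1$ of the maximal correlation between $\sigma(Z_i:i\le j)$ and $\sigma(Z_i:i>j+k)$. The scores are independent if and only if $r(0)=0$.
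* The *non-Gaussianity* $\Delta$ is defined by
$$\Delta^2=\min_{|e|=1}\int\big|E\{(e\cdot U-\mathrm i\,e\cdot t)\exp(\mathrm i\,t\cdot U)\}\big|^2\,N(0,I_K)(dt).$$

The last is a directional version of the kernel Stein discrepancy (Liu et al., 2016). The integrand vanishes identically if and only if the characteristic function $\chi$ of $U$ satisfies $\partial_e\chi(t)=-(e\cdot t)\chi(t)$. Hence $\Delta=0$ exactly when some $e\cdot U$ is normal and independent of $U-(e\cdot U)e$. For $K=1$, the condition $\Delta>0$ just says that the index is not normal.

Throughout, (2) holds with $K$ fixed and known. Our conditions involve a constant $L$.

**(A1)** $L^{-1}j^{-\alpha}\le\lambda_j\le Lj^{-\alpha}$ with $\alpha>1$, and $E(v\cdot Z)^4\le L$ for all unit $v\in\ell_2$.

**(A2)** $\|\beta_k\|\le L$ and $|\langle\beta_k,\phi_j\rangle|\le Lj^{-b}$, where $b\ge0$.

**(A3)** $Y$ takes at most $L$ values, $\delta=0$, and a specified one of the following holds.

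* SIR version: $\sum_hm_hm_h^T\ge L^{-1}I_K$, where $m_h=E(U1_{\{Y=h\}})$.
* SAVE version: $\mathrm{Var}(X|U)$ is nonrandom and $\sum_hD_h^2\ge L^{-1}I_K$, where $D_h=E\{(UU^T-I_K)1_{\{Y=h\}}\}$.

**(A4)** $\Delta\ge L^{-1}$ and $r(k)\le\bar r(k)$ for all $k$, where $\bar r$ is one of
$$\text{(P)}\ \ L(1+k)^{-\nu},\ \nu>0;\qquad \text{(E)}\ \ L\exp(-k^\gamma/L),\ \gamma>0;\qquad \text{(I)}\ \ 0 .$$

Taking $b=0$ imposes no smoothness. Condition (A3) consists of the usual SIR or SAVE assumptions, including coverage, and can be applied to a sliced continuous response. For independent scores, the moment bound in (A1) amounts to $\sup_jEZ_j^4<\infty$. In general it is stronger. No eigenvalue gaps are needed. The letters $c,C$ denote positive constants that depend only on the constants in the conditions.

### 2.2. Linearity implies smoothness

**Theorem 1.** (a) *Under the moment bound in (A1), for all integers $m\ge1$ and $k\ge0$,*
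$$\Delta\,\tau(m+2k)\le C\{\delta+r(k)+\tau(m)^2\}. \tag{3}$$

(b) *Assume (A1), (A2) and (A4). In cases (P) and (E), $\tau(m)\le C\{\delta+\bar r(m/C)\}$ for all $m\ge1$. In case (I), $\tau(m)\le C\delta$ for $m\ge C$.*

(c) *Conversely, let $\sum_ja_ja_j^T=I_K$. There is a law of the scores for which $\delta=0$, $\mathrm{Var}(X|U)$ is nonrandom, $E(v\cdot Z)^4\le C|v|^4$, $\Delta\ge c$ and $r(k)\le C\tau(k)$. Here $c$ and $C$ depend only on $K$.*

Both halves of (A4) are needed in (b). Gaussian predictors have $r\equiv0$ but $\Delta=0$. Nondegenerate scale mixtures of Gaussian predictors have $\Delta>0$, but their scores do not mix. In both examples every subspace satisfies the linearity condition.

### 2.3. Estimation and convergence rates

Let $p_h=P(Y=h)$. Put $w=(1_{\{Y=h\}})_h$ for SIR and $w=((1_{\{Y=h\}}-p_h)X)_h$ for SAVE. Let $\hat w_i$ be the value of $w$ at observation $i$, with $p_h$ replaced by the sample proportion.

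Given an integer $m$, set $\rho=m^{-\alpha}/(2L)$. Let $\hat\Gamma=n^{-1}\sum_iX_i\otimes X_i$. Let $\hat\Gamma^\dagger$ invert the eigenvalues of $\hat\Gamma$ above $\rho$ and set the others to zero. We take $\hat{\mathcal S}$ to be the span of the $K$ leading left singular functions of
$$\hat F=\hat\Gamma^\dagger\,\frac1n\sum_{i=1}^n\hat w_i\otimes X_i. \tag{4}$$

The loss is $\ell=\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|^2$, the squared operator norm distance between orthogonal projections. We call $R_n$ the *minimax rate* of a class if some estimator has $\ell=O_p(R_n)$ uniformly over the class, and
$$\liminf_{n}\ \inf_{\hat{\mathcal S}}\ \sup_P\ P(\ell\ge cR_n)>0$$
for some $c>0$. In the rest of the paper $L$ is any sufficiently large constant.

**Theorem 2.** *Consider the class defined by (A1)–(A4), with either version of (A3) and with $\Gamma$ unknown. In case (P), let $b_*=\max\{b,\nu+(1-\alpha)/2\}$ and assume $b_*>1/2$. The minimax rate is*
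$$R_n=\begin{cases}n^{-(2b_*-1)/(\alpha+2b_*)}&\text{in case (P)},\\ (\log n)^{(\alpha+1)/\gamma}/n&\text{in case (E)},\\ 1/n&\text{in case (I)}.\end{cases}$$
*It is attained by (4) with $m=m_n$ equal to $\lceil n^{1/(\alpha+2b_*)}\rceil$, $\lceil C(\log n)^{1/\gamma}\rceil$ and a large constant, respectively.*

For $b>1/2$, the rate (1) can therefore be improved in case (P) exactly when $\nu>(\alpha+2b-1)/2$. The optimal rate is then $n^{-(2\nu-\alpha)/(2\nu+1)}$, whatever the value of $b$.

The form of regularization matters. For a binary response, ridge-regularized SIR returns the line through $(\hat\Gamma+\rho I)^{-1}\hat\mu$, where $\hat\mu=n^{-1}\sum_i(Y_i-\bar Y)X_i$. Let $\ell_\rho$ be its loss. The next result is a form of Tikhonov saturation (Engl et al., 1996) that covers every data-driven choice of $\rho$.

**Proposition 1.** *There is a fixed model with $K=1$ and binary $Y$, satisfying (A1)–(A4) in the SIR version and case (I), for which*
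$$P\Big(\inf_{\rho>0}\ell_\rho\ge cn^{-2\alpha/(3\alpha+1)}\Big)\to1 .$$

### 2.4. Return to the linear regression rate

The improvement does not require exact linearity.

**Theorem 3.** *Let $b>1/2$ and $0\le\delta_n\le n^{-(\alpha+2b-1)/(2\alpha+4b)}$. In the SIR class of Theorem 2, replace $\delta=0$ by $\delta\le\delta_n$. The minimax rate becomes*
$$R_n+\delta_n^{2(2b-1)/(\alpha+2b-1)},$$
*and the estimator of Theorem 2 attains it.*

At the upper end of the range of $\delta_n$, this rate is (1).

We next let the indices approach normality. Let $T$ be the fourth cumulant tensor of $U$, and let $T[e]$ be its contraction with $e\in\mathbb R^K$. We replace (A4) by the following condition.

**(A5)** The scores are independent, $E\exp(|Z_j|/L)\le2$, and $T[e]$ has Euclidean norm at least $n^{-x}$ for all unit $e$.

For $K=1$ the last requirement is $|EU^4-3|\ge n^{-x}$.

**Theorem 4.** *Let $\Gamma$ be fixed and known, and let $b>1/2$. Under (A1), (A2), the SIR version of (A3), and (A5), the minimax rate is $n^{-1+\zeta(x)/(\alpha+2b)}$, where*
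$$\zeta(x)=\begin{cases}x\max\{\alpha,\ 2(\alpha+1)/3\},&0<x<1,\\ \alpha+1,&x\ge1 .\end{cases}$$

For $x\ge1$ this is (1). The exponent jumps at $x=1$, and below that point it changes form at $\alpha=2$. For $1/2<x<1$, the guaranteed kurtosis is smaller than the sampling error of a fourth moment, yet it yields a polynomial gain. The reason is that linearity makes a score's excess kurtosis inversely proportional to its squared weight in the index, so small weights become visible in the law of $X$.

## 3. Multiple functional predictors

Let $X=(X^{(1)},\dots,X^{(K)})\in L_2[0,1]^K$, and suppose that $Y$ depends on one index from each curve. Then $\mathcal S$ is a direct sum of $K$ lines. Lian (2015) observed that a single eigenfunction can reveal all of them. This remains true at the faster rates.

Apply Section 2.1 in the product space, and let $Y\in\{0,1\}$. Under linearity, the only SIR eigenfunction with nonzero eigenvalue is proportional to $F_1=\Gamma^{-1}E(X1_{\{Y=1\}})\in\mathcal S$.

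**Corollary 1.** *Assume (A1), (A2), (A4) and $\delta=0$, with $b_*>1/2$ in case (P). Suppose that each of the $K$ blocks of $F_1$ has norm at least $1/L$. Then the minimax rate is $R_n$. It is attained by the lines through the blocks of the column $h=1$ of (4), computed with the SIR weights.*

## 4. Discussion

The optimality of (1) for dimension reduction depends on the class of predictors in a way that has no counterpart in linear regression. With non-Gaussian indices and weakly dependent scores, linearity acts as a smoothness assumption. Theorem 1 also gives a warning: for such predictors, an index whose tail $\tau(m)$ greatly exceeds $\bar r(m/C)$ has linearity defect at least of order $\tau(m)$.

Our tuning parameters depend on the class, and we have not studied adaptation. The lower bounds in Theorem 4 remain valid for unknown $\Gamma$, but the upper bound for $x<1$ is proved only for known $\Gamma$.

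## Appendix. Proofs

### A.1. Proof of Theorem 1

(a) We use the blocking device of Stein (1972), in the characteristic function form of Tikhomirov (1980). Let $v$ be a unit vector supported on $\{j>m+2k\}$. Put
$$W=v\cdot Z,\qquad U_{(l)}=\sum_{j\le l}a_jZ_j,\qquad D=U-U_{(m+k)},\qquad d=\sum_jv_ja_j .$$
Then $E(WD)=d$ and $|d|\le\tau(m)$. For $g(u)=\exp(\mathrm i\,t\cdot u)$, Taylor's formula gives
$$|g(U)-g(U_{(m+k)})-\mathrm i(t\cdot D)g(U_{(m)})|\le|t|^2\big(|D|^2+|D|\,|U_{(m+k)}-U_{(m)}|\big).$$
By Hölder's inequality and the moment bound, $|W|$ times the right side has expectation at most $C|t|^2\tau(m)^2$.

A gap of $k$ scores separates $W$ from $U_{(m+k)}$, and also $WD$ from $U_{(m)}$. Hence
$$|EWg(U_{(m+k)})|\le r(k),\qquad |EW(t\cdot D)g(U_{(m)})-(t\cdot d)Eg(U_{(m)})|\le C|t|\,r(k).$$
Since $|Eg(U_{(m)})-Eg(U)|\le|t|\tau(m)$, we obtain
$$|EWg(U)-\mathrm i(t\cdot d)Eg(U)|\le C(1+|t|^2)\{r(k)+\tau(m)^2\}.$$

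On the other hand, $|EWg(U)-E(d\cdot U)g(U)|\le\delta$. Subtracting, and taking the $L_2$ norm in $t\sim N(0,I_K)$, gives $\Delta|d|\le C\{\delta+r(k)+\tau(m)^2\}$. The supremum of $|d|$ over $v$ is the operator norm of the matrix $(a_j)_{j>m+2k}$. That norm is at least $\tau(m+2k)/\sqrt K$, which proves (3).

(b) By (A1) and (A2), $\tau(x)\le Cx^{-\alpha/2}$. By (3) and (A4),
$$\tau(m+2k)\le C_1\{\delta+\bar r(k)+\tau(m)^2\}. \tag{5}$$
In case (I), take $k=0$ and $m$ so large that $C_1\tau(m)\le1/2$. Then $\tau(m)\le2C_1\delta$.

In the other cases we may assume $8C_1^2\delta\le1$, because $\tau\le\sqrt K$. Put $\vartheta=1/2$ in case (P) and $\vartheta=(3/4)^{1/\gamma}$ in case (E). Then $\bar r(\vartheta y)^2/\bar r(y)\to0$ as $y\to\infty$. Choose $y_0\ge1$ such that $8C_1^2\bar r(\vartheta y)^2\le\bar r(y)$ for $y\ge y_0$. We claim that, for a large constant $A\ge4/(1-\vartheta)$,
$$\tau(Ay)\le2C_1\{\delta+\bar r(y)\},\qquad y\ge\vartheta y_0. \tag{6}$$

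On $[\vartheta y_0,y_0]$ this follows from $\tau(x)\le Cx^{-\alpha/2}$. Suppose that $y\ge y_0$ and that (6) holds at $\vartheta y$. Then
$$\tau(A\vartheta y)^2\le8C_1^2\{\delta^2+\bar r(\vartheta y)^2\}\le\delta+\bar r(y).$$
Apply (5) with $m=\lfloor A\vartheta y\rfloor$ and $k=\lceil y\rceil$. As $m+2k\le Ay$, this gives (6) at $y$, and the claim follows by induction. Bounded values of $m$ are covered by enlarging $C$.

(c) Let $\varphi$ be the standard normal density. Fix a smooth function $q\not\equiv1$ with values in $[1/2,3/2]$, equal to one outside a compact set, such that $f=q\varphi$ is a density with mean zero and variance one. Let $\mathbb G$ be the law of an i.i.d. standard normal sequence. Give $Z$ the $\mathbb G$-density
$$p(z)=\prod_{k=1}^Kq(u_k),\qquad u=\sum_ja_jz_j. \tag{7}$$
This is a non-Gaussian component model in the sense of Blanchard et al. (2006).

The coordinates of $U$ are i.i.d. with density $f$. The residuals $Z_j-a_j\cdot U$ are independent of $U$ and keep their Gaussian joint law. So the scores are uncorrelated with unit variance, $\delta=0$, and $\mathrm{Var}(X|U)$ is nonrandom. The moment bound holds because $p$ is bounded. Taking $t$ on a coordinate axis with $e_k\ne0$ shows that the integrand defining $\Delta$ is not identically zero. Thus $\Delta\ge c$.

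Let $p_l=E_{\mathbb G}(p\mid z_1,\dots,z_l)$. As $p$ is Lipschitz in $u$, we have $\|p-p_l\|_{L_2(\mathbb G)}\le C\tau(l)$. Let $g_1$ be a $P$-centred function of the first $l$ scores, and let $g_2$ be a function of the remaining scores. Then $\int g_1g_2p_l\,d\mathbb G=0$. Since $p\ge2^{-K}$,
$$|Eg_1g_2|=\Big|\int g_1g_2(p-p_l)\,d\mathbb G\Big|\le C\tau(l)\|g_1\|_{L_2(P)}\|g_2\|_{L_2(P)} .$$
Taking $l=j+k$ gives $r(k)\le C\tau(k)$. ∎

### A.2. Two lemmas

Define $Be=\sum_ke_k\beta_k$, $M=E(w\otimes U)$ and $F=BM$.

**Lemma 1.** *Assume (A1) and (A2), that $Y$ takes at most $L$ values, and that $m^2/n\to0$. For the SAVE weights, assume also that $\delta=0$ and $\mathrm{Var}(X|U)$ is nonrandom. Then, uniformly,*
$$\|\hat F-F\|_{HS}^2=O_p\Big(\frac{m^{\alpha+1}}n+m^\alpha\delta^2+\sum_{j>m}j^\alpha|a_j|^2\Big).$$
*Under the relevant coverage inequality in (A3), $\ell\le C\|\hat F-F\|_{HS}^2$.*

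**Proof.** Estimating $p_h$ changes a block of $\hat F$ by $O_p(n^{-1/2})\hat\Gamma^\dagger\hat\Gamma$. The projection $\hat\Gamma^\dagger\hat\Gamma$ has rank at most $\mathrm{tr}(\hat\Gamma)/\rho=O_p(m^\alpha)$, so we may replace $\hat w_i$ by $w_i$. With $Q=I-\hat\Gamma^\dagger\hat\Gamma$,
$$\hat F-F=\hat\Gamma^\dagger V-QF,\qquad V=\frac1n\sum_i(w_i-F^*X_i)\otimes X_i .$$

Put $\Gamma_\rho=\Gamma+\rho I$ and $H=\hat\Gamma-\Gamma$. By (A1),
$$E\|\Gamma_\rho^{-1/2}X\|^4\le L\Big(\sum_j\frac{\lambda_j}{\lambda_j+\rho}\Big)^2\le Cm^2 .$$
Consequently, for any fixed $y\in L_2[0,1]$,
$$E\|\Gamma_\rho^{-1/2}H\Gamma_\rho^{-1/2}\|_{HS}^2\le\frac{Cm^2}n,\qquad E\|\Gamma_\rho^{-1/2}Hy\|^2\le\frac{Cm}n\langle y,\Gamma y\rangle. \tag{8}$$
Thus $\Gamma_\rho\le2(\hat\Gamma+\rho I)$ with probability tending to one. On this event,
$$\|\hat\Gamma^\dagger\Gamma_\rho^{1/2}\|\le2\rho^{-1/2},\qquad \|Q\Gamma_\rho^{1/2}\|\le2\rho^{1/2}. \tag{9}$$

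*The term $\hat\Gamma^\dagger V$.* As $E\|w-F^*X\|^4\le C$, we have $E\|\Gamma_\rho^{-1/2}(V-EV)\|_{HS}^2\le Cm/n$. Also $EV=E(w\otimes R)$, where $R=X-\Gamma BU$. For SIR, conditioning on $U$ and using (2) gives $\|\Gamma_\rho^{-1/2}EV\|_{HS}\le C\delta$. For SAVE, block $h$ of $EV$ equals $E[\{P(Y=h|U)-p_h\}\mathrm{Var}(X|U)]=0$. By (9),
$$\|\hat\Gamma^\dagger V\|_{HS}^2=O_p(m^{\alpha+1}/n+m^\alpha\delta^2).$$

*The term $QF$.* Let $y$ be the projection of $\beta_k$ on $\mathrm{span}(\phi_1,\dots,\phi_m)$. On that span $\Gamma\ge2\rho I$, whereas $\|\hat\Gamma Q\|\le\rho$. Iterating the identity $Qy=\hat\Gamma Q\Gamma^{-1}y-QH\Gamma^{-1}y$ therefore gives
$$Qy=-\sum_{l\ge0}\hat\Gamma^lQH\Gamma^{-l-1}y .$$
By (8), (9) and $\langle y,\Gamma y\rangle\le1$, the expectation of $\|Qy\|$ on the above event is at most
$$C\sum_{l\ge0}\rho^{l+1/2}(m/n)^{1/2}(2\rho)^{-l-1}\le C(m^{\alpha+1}/n)^{1/2}.$$
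Also $\|\beta_k-y\|^2\le C\sum_{j>m}j^\alpha|a_j|^2$ and $\|M\|\le C$. This proves the first assertion.

For a unit vector $e$ we have $1=\langle Be,\Gamma Be\rangle$ and $\|Be\|\le C$. Hence $B^*B\ge cI$ and $B^*\Gamma^2B\ge cI$. The matrix $MM^*$ equals $\sum_hm_hm_h^T$ for SIR and $\sum_hD_hB^*\Gamma^2BD_h$ for SAVE. Under coverage, $F$ thus has range $\mathcal S$ and $K$th singular value at least $c$. The second assertion follows from $\|(I-P_{\hat{\mathcal S}})F\|\le2\|\hat F-F\|$. ∎

Most of our lower bounds use one family of spaces. Fix $\Gamma$, taking $\lambda_j=j^{-\alpha}$ except in Theorem 4. Let $m\ge K$, and let $\mathcal I$ be a nonempty set of integers in $(m,2m]$. For $\omega\in\{0,1\}^{\mathcal I}$ and $j\in\mathcal I$, let $v_j$ take one of two values at distance $d$, according to $\omega_j$. Put
$$v_1=\Big(1-\sum_{j\in\mathcal I}v_j^2\Big)^{1/2},\qquad U_1=v_1Z_1+\sum_{j\in\mathcal I}v_jZ_j,\qquad U_k=Z_k\quad(2\le k\le K). \tag{10}$$
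Unless stated otherwise, $\mathcal I=\{j\in(m,2m]:j\equiv1\bmod K\}$.

The response takes the values $0,\dots,K$, with
$$P(Y=k|X)=\pi(U_k)/K\quad(1\le k\le K),\qquad \pi(u)=\tfrac14+\tfrac12\min\{(u-1)_+,1\}. \tag{11}$$
If the $U_k$ are independent with positive densities, then $m_k$ and $D_k$ are positive multiples of the $k$th unit vector and of the projection on it. So both coverage inequalities hold. The square roots of all $K+1$ probabilities are Lipschitz in $U$.

**Lemma 2.** *Suppose that $\sum_{j\in\mathcal I}j^\alpha v_j^2\to0$ uniformly in $\omega$. Suppose also that changing one coordinate of $\omega$ changes the law of $(X,Y)$ by at most $C/n$ in squared Hellinger distance. Then, for large $n$, every estimator satisfies*
$$\max_\omega P_\omega(\ell\ge c|\mathcal I|m^\alpha d^2)\ge c .$$

**Proof.** Let $\beta,\beta'$ be the first index functions under $\omega,\omega'$. Their norms are bounded, their coefficients on $\phi_1$ are at least $c$, and $\|\Gamma^{1/2}\beta\|=\|\Gamma^{1/2}\beta'\|=1$. Let $t\beta'$ be the projection of $\beta$ on the line through $\beta'$.

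If $t\ge0$, then $|1-t|\le C\|\beta-t\beta'\|$. If $t<0$, then $\|\beta-t\beta'\|\ge c$. In both cases
$$\|P_{\mathcal S_\omega}-P_{\mathcal S_{\omega'}}\|^2\ge c\|\beta-\beta'\|^2\ge cm^\alpha d^2\,\#\{j:\omega_j\ne\omega_j'\}.$$

Let $\hat\omega$ index the space nearest to $\hat{\mathcal S}$. By Assouad's lemma (Tsybakov, 2009, Section 2.7), its worst expected Hamming error is at least $|\mathcal I|/2$ times the least value of $\int\min(dP_\omega^n,dP_{\omega'}^n)$ over neighbours. That value is at least $\frac12\{1-C/(2n)\}^{2n}\ge c$. The Hamming error never exceeds $|\mathcal I|$, so it is at least $c|\mathcal I|$ with probability at least $c$. The triangle inequality finishes the proof. ∎

### A.3. Proofs of Theorems 2 and 3 and Corollary 1

*Upper bounds.* In each case $m_n^{\alpha+1}/n\asymp R_n$ and $m_n^2/n\to0$. Moreover,
$$\sum_{j>m}j^\alpha|a_j|^2\le C\sum_{l\ge0}(2^lm)^\alpha\tau(2^lm)^2. \tag{12}$$
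Let $\delta=0$ and $m=m_n$. In case (P), (12) is $O(m^{1-2b_*})$. This follows from (A2) if $b_*=b$, and from Theorem 1(b) otherwise. By Theorem 1(b) again, (12) is $O(1/n)$ in case (E) and zero in case (I). Lemma 1 gives the upper bound of Theorem 2.

For Theorem 3, put $s=(\alpha+2b-1)/2$, so that $\tau(x)\le Cx^{-s}$ by (A2). The defect adds at most $C\min(\delta_n,x^{-s})$ to the preceding bounds on $\tau(x)$. It therefore adds $O(\delta_n^{2-\alpha/s})$ to (12). Also $m_n\le Cn^{1/(2s+1)}\le C\delta_n^{-1/s}$, so $m_n^\alpha\delta_n^2\le C\delta_n^{2-\alpha/s}$. Since $2-\alpha/s=2(2b-1)/(\alpha+2b-1)$, Lemma 1 gives the stated bound.

*Lower bounds in cases (P) and (E).* Use (10) and (11) with $v_j=\pm n^{-1/2}$, and give the scores the law (7) corresponding to $\omega$. Take $m=m_n$ in case (P), and $m=\lfloor\frac12(\frac14\log n)^{1/\gamma}\rfloor$ in case (E). The law of $(U,Y)$ is fixed, and $j^{\alpha/2}n^{-1/2}\le Cj^{-b}$ on $\mathcal I$. So (A1), (A2), both versions of (A3), and $\Delta\ge1/L$ hold.

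By Theorem 1(c), for $k\ge K$,
$$r(k)\le C(m/n)^{1/2}1_{\{k<2m\}} .$$
In case (P), $(m/n)^{1/2}\le Cm^{-(\alpha+2b_*-1)/2}\le Cm^{-\nu}$. In case (E), $(m/n)^{1/2}=o(n^{-1/4})$ and $n^{-1/4}\le\exp\{-(2m)^\gamma\}$. For $k<K$ we have $\bar r(k)\ge1$ when $L$ is large. Hence (A4) holds.

With respect to $\mathbb G$ times counting measure, the square root of the joint density is Lipschitz in $u$. Neighbouring laws are thus at squared Hellinger distance $O(1/n)$. Lemma 2 gives the lower bound $m^{\alpha+1}/n\asymp R_n$.

*Lower bound in case (I).* Take independent scores, the first $K$ with density $f$ and the rest normal. Let $U=(Z_1,\dots,Z_K)^T$ and use (11). Obtain a second model by rotating the pair $(\phi_1,\phi_{K+1})$ through the angle $n^{-1/2}$. The two e.d.r. spaces are at squared distance of order $1/n$.

The two densities of $(z_1,\dots,z_{K+1},y)$ differ by a linear change of $z$ of the form $I+O(n^{-1/2})$, with determinant one. The square root of the density has gradient bounded by $C(1+|z|)e^{-|z|^2/4}$. The squared Hellinger distance is therefore $O(1/n)$, and the two-point case of Assouad's lemma applies.

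*Lower bound in Theorem 3.* Only the second term remains, and we may assume $\delta_n>0$. Keep the independent scores just used. In (10), take $m=\lceil\delta_n^{-1/s}\rceil$ and $v_j=\pm\epsilon|\mathcal I|^{-1/2}$, where $\epsilon=c_0\delta_n$. Then $U_1=(1-\epsilon^2)^{1/2}Z_1+\epsilon G$ with $G$ standard normal. Condition (A2) holds. Since $\epsilon\to0$, coverage and $\Delta\ge1/L$ hold by continuity.

For smooth compactly supported $g$, integration by parts in $G$ and in $Z_1$ gives
$$EGg(U_1)=\epsilon Eg'(U_1)=-\epsilon(1-\epsilon^2)^{-1/2}E\{g(U_1)(f'/f)(Z_1)\}.$$
Thus $\|E(G|U)\|_{L_2(P)}\le C\epsilon$. The residual of any unit linear form after projection on $U$ has two parts. One is a bounded multiple of $(1-\epsilon^2)^{1/2}G-\epsilon Z_1$, and the other is centred and independent of $U$. Hence $\delta\le C\epsilon\le\delta_n$ for small $c_0$.

Neighbouring laws are at squared Hellinger distance at most $C\epsilon^2/m\le C\delta_n^{2+1/s}\le C/n$. Lemma 2 gives the lower bound $m^\alpha\epsilon^2\asymp\delta_n^{2-\alpha/s}$.

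*Corollary 1.* The first assertion of Lemma 1 needs no coverage. So the column $h=1$ of $\hat F$ estimates $F_1$ with squared error $O_p(R_n)$, and the same is true of each normalized block.

For the lower bounds, let $\phi_j$ be supported on curve $k$ when $j\equiv k\bmod K$. The families used for Theorem 2 then have one index per curve. Merge the responses $1,\dots,K$. This does not increase Hellinger distances, and it leaves every block of $F_1$ bounded away from zero. ∎

### A.4. Proof of Proposition 1

Take $\lambda_j=j^{-\alpha}$ and independent scores, with $Z_1,Z_2$ of density $f$ and the rest normal. Let $U=\langle\beta,X\rangle=(Z_1+Z_2)/\sqrt2$ and $P(Y=1|X)=\pi(U)$. Linearity holds by exchangeability, and $U$ is not normal. So (A1)–(A4) hold.

Write $(\hat\Gamma+\rho I)^{-1}\hat\mu=t(\beta+e)$ with $e\perp\beta$. If this is impossible, then $\ell_\rho=1$. Otherwise
$$\hat\mu/t-\hat\Gamma\beta=\rho\beta+(\hat\Gamma+\rho I)e. \tag{13}$$
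Put $m=\lceil n^{1/(3\alpha+1)}\rceil$. It suffices to show $\|e\|\ge cm^{-\alpha}$, so suppose that $\|e\|\le m^{-\alpha}$. The bounds below hold on events that do not depend on $\rho$ and whose probability tends to one.

As $\|\hat\mu\|\ge c$ and $\|\hat\Gamma\|\le C$, we have $1/|t|\le C(1+\rho)$. Let $y$ be a unit vector in $\mathrm{span}(\phi_1,\phi_2)$ orthogonal to $\Gamma\beta$. Since $\lambda_1\ne\lambda_2$, we have $\langle y,\beta\rangle\ne0$. Both $\langle y,\hat\mu\rangle$ and $\langle y,\hat\Gamma\beta\rangle$ are $O_p(n^{-1/2})=o_p(m^{-\alpha})$. The inner product of (13) with $y$ gives $\rho\le C(1+\rho)m^{-\alpha}$, and hence $\rho\le Cm^{-\alpha}$.

Let $\Pi$ project on $\mathrm{span}(\phi_j:m<j\le2m)$. Given all $(U_i,Y_i)$, the $m$ pairs $(\langle\hat\mu,\phi_j\rangle,\langle\hat\Gamma\beta,\phi_j\rangle)$ are independent $N(0,\lambda_j\hat\Sigma/n)$. Here $\hat\Sigma$ converges to the nonsingular covariance matrix of $(Y,U)$. By the law of large numbers, simultaneously for all $t$,
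$$\|\Pi(\hat\mu/t-\hat\Gamma\beta)\|\ge c(m^{1-\alpha}/n)^{1/2}\ge cm^{-2\alpha}.$$
Also $\Pi\beta=0$, and $\|\Pi\hat\Gamma\|\le2m^{-\alpha}$ because $E\|\Pi(\hat\Gamma-\Gamma)\|_{HS}^2\le Cm^{1-\alpha}/n$. Applying $\Pi$ to (13) gives $cm^{-2\alpha}\le Cm^{-\alpha}\|e\|$. ∎

### A.5. Proof of Theorem 4

Put $\kappa=n^{-x}$, $\mu=\alpha/2+b$ and $J=\kappa^{-1/(2\mu)}$, and note that $|a_j|\le Cj^{-\mu}$. For $x<1$ the claimed rate is of order
$$\big(J^\alpha+J^{2(\alpha+1)/3}\big)/n .$$
For $x\ge1$ the upper bound follows from Lemma 1 with $m\asymp n^{1/(2\mu)}$. Steps 1 and 2 prove the upper bound for $x<1$.

*Step 1: structure of $\mathcal S$.* Let $\kappa_j=EZ_j^4-3$. By linearity, the joint cumulant of $Z_j-a_j\cdot U$ with any three coordinates of $U$ vanishes. By independence, this says
$$T[a_j]=\kappa_ja_j^{\otimes3}.$$
If $a_j\ne0$, then (A5) gives $|\kappa_j||a_j|^2\ge\kappa$. Hence $|a_j|\ge c\kappa^{1/2}$ and $j\le CJ$.

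Contracting with $a_l$ and using the symmetry of $T$ gives
$$(a_j\cdot a_l)\,(\kappa_ja_ja_j^T-\kappa_la_la_l^T)=0 .$$
So the nonzero $a_j$ lie on $K$ orthogonal lines, and $\kappa_j|a_j|^2$ is constant on each line. After rotating the basis of $\mathcal S$, there are disjoint sets $I_k$, signs $s_j$ and numbers $c_k\ge\kappa^{1/2}$ such that
$$\beta_k=c_k\sum_{j\in I_k}s_j|\kappa_j|^{-1/2}\lambda_j^{-1/2}\phi_j. \tag{14}$$

*Step 2: the estimator.* Let $y_j=E(Z_jw)=M^Ta_j$. Using the first half of the sample, estimate $y_j$ and $\kappa_j$, $j\le CJ$, by sample means. Fix $0<\eta<\min\{(1-x)/2,1/6\}$. By Rosenthal's inequality and a union bound, all errors are at most $n^{-1/2+\eta}=o(\kappa^{1/2})$ with probability tending to one.

The $K$ singular values of $M$ lie in $[c,C]$. So the nonzero $y_j$ have norm at least $c\kappa^{1/2}$, and they lie on $K$ lines with mutual angles at least $c$. On the above event, thresholding the $\hat y_j$ and grouping them by direction recovers the sets $I_k$. It also recovers the signs $s_j$, up to one common sign in each set.

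Let $m=\lceil J^{2/3}\rceil$, and let $\mathcal E$ be spanned by $\phi_1,\dots,\phi_m$ and the $K$ functions
$$\sum_{j\in I_k,\ j>m}s_j|\hat\kappa_j|^{-1/2}\lambda_j^{-1/2}\phi_j .$$
For $j\in I_k$ with $j>m$, we have $|\kappa_j|\ge c\kappa m^{2\mu}\ge c\kappa^{1/3}$, so $\hat\kappa_j/\kappa_j\to1$ uniformly. Therefore
$$c_k\big||\hat\kappa_j|^{-1/2}-|\kappa_j|^{-1/2}\big|\le C|a_j|\frac{|\hat\kappa_j-\kappa_j|}{|\kappa_j|}\le\frac{C|a_j|^3}{\kappa}|\hat\kappa_j-\kappa_j| .$$
Since $E(\hat\kappa_j-\kappa_j)^2\le C/n$, (14) gives
$$\|(I-P_{\mathcal E})\beta_k\|^2=O_p\Big(\frac1{n\kappa^2}\sum_{j>m}j^{\alpha-6\mu}\Big)=O_p(m^{\alpha+1}/n).$$

From the second half of the sample, form the unbiased estimator $\tilde F=\sum_{j\le CJ}\lambda_j^{-1/2}\tilde y_j\otimes\phi_j$ of $F$, where $\tilde y_j$ is the sample mean of $Z_jw$. For a unit $e\in\mathcal E$, conditionally on the first half,
$$E|(\tilde F-F)^*e|^2\le C\langle e,\Gamma^{-1}e\rangle/n .$$
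Sum this over an orthonormal basis of $\mathcal E$ made of $\phi_1,\dots,\phi_m$ and at most $K$ further functions. Together with the preceding bound, this gives
$$\|P_{\mathcal E}\tilde F-F\|_{HS}^2=O_p\{(m^{\alpha+1}+J^\alpha)/n\}.$$
As in Lemma 1, the leading left singular space of $P_{\mathcal E}\tilde F$ has loss of this order.

*Step 3: score laws for the lower bound.* For $N\ge1$, let $Q_N$ have characteristic function
$$\exp\big[-t^2/4+(N/2)\{\cos(t/\sqrt N)-1\}\big].$$
This is the convolution of $N(0,1/2)$ with a symmetric compound Poisson law $\Lambda_N$. It has variance one, fourth cumulant $1/(2N)$, and exponential moments bounded uniformly in $N$. We claim that the Hellinger distance satisfies
$$h(Q_N,Q_{N'})\le C|1/N-1/N'|. \tag{15}$$

Let $g$ be the $N(0,1/2)$ density, $p_N=g*\Lambda_N$ and $\epsilon=N^{-1/2}$. Differentiating the characteristic function shows that $\partial_Np_N=g_\epsilon*\Lambda_N$, where
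$$g_\epsilon(z)=\tfrac14\{g(z+\epsilon)+g(z-\epsilon)-2g(z)\}-\tfrac\epsilon8\{g'(z+\epsilon)-g'(z-\epsilon)\}.$$
The Taylor terms through order three cancel, so $|g_\epsilon(z)|\le C\epsilon^4\sup_{|y|\le1}|g^{(4)}(z+y)|$. By the Cauchy–Schwarz inequality,
$$\int(\partial_Np_N)^2/p_N\le\int g_\epsilon^2/g\le CN^{-4}.$$
Integrating the square root in $N$ proves (15).

In (10), choose $\theta$ with $(2\kappa)^{1/2}\le\theta\le\min_{j\in\{1\}\cup\mathcal I}|v_j|$. Take independent scores, with $Z_j\sim Q_{N_j}$ and $N_j=v_j^2/\theta^2$ for $j\in\{1\}\cup\mathcal I$. Let $Z_2,\dots,Z_K\sim Q_1$, and let the rest be normal. Then $v_jZ_j$ has characteristic function $\exp\{v_j^2\psi(t)\}$, where
$$\psi(t)=-t^2/4+(\cos\theta t-1)/(2\theta^2).$$
It follows that $E(v_jZ_je^{\mathrm itU_1})=v_j^2E(U_1e^{\mathrm itU_1})$, that is, $E(Z_j|U)=v_jU_1$. This is the familiar linearity of Lévy bridges.

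Also $U_1\sim Q_{1/\theta^2}$ has fourth cumulant $\theta^2/2\ge\kappa$, so (A5) holds for large $n$. Below we have $\theta\to0$, so $U_1$ tends to a normal law and coverage holds for (11).

*Step 4: three families.* Each family below has $d\asymp n^{-1/2}$ and $|v_j|\le Cm^{-\mu}$ on $\mathcal I$. Hence (A2) and the first hypothesis of Lemma 2 hold. The conditional laws of $Y$ contribute $O(1/n)$ to the squared Hellinger distance between neighbours, so only the laws of $X$ need checking.

1. For $x\ge1$, take $\theta=(2/n)^{1/2}$, $v_j=\pm\theta$ and $m=\lceil n^{1/(2\mu)}\rceil$. The law of $X$ does not depend on $\omega$. Lemma 2 gives $m^{\alpha+1}/n$, which is of order (1).

2. For $x<1$, take $\theta=(2\kappa)^{1/2}$, $v_j=\kappa^{1/3}+\omega_jn^{-1/2}$ and $m=\lceil J^{2/3}\rceil$. Changing $\omega_j$ changes $1/N_j=2\kappa/v_j^2$ and $1/N_1$ by $O(n^{-1/2})$. By (15), Lemma 2 gives $J^{2(\alpha+1)/3}/n$.

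3. For $x<1$, take $m=\lceil J\rceil$, $\mathcal I=\{m+1\}$ and $\theta=v_{m+1}=(2\kappa)^{1/2}+\omega n^{-1/2}$. Then $N_{m+1}=1$ in both models, and $1/N_1=\theta^2/(1-\theta^2)$ changes by $O(n^{-1/2})$. By (15), Lemma 2 gives $J^\alpha/n$.

These bounds match the upper bounds. ∎

## References

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V., Müller, K.-R., 2006. In search of non-Gaussian components of a high-dimensional distribution. J. Mach. Learn. Res. 7, 247–282.

Chen, R., Tian, S., Huang, D., Lin, Q., Liu, J.S., 2023. On the optimality of functional sliced inverse regression. arXiv:2307.02777; Statist. Sinica, doi:10.5705/ss.202023.0396.

Cook, R.D., Weisberg, S., 1991. Comment on "Sliced inverse regression for dimension reduction". J. Amer. Statist. Assoc. 86, 328–332.

Eaton, M.L., 1986. A characterization of spherical distributions. J. Multivariate Anal. 20, 272–276.

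Engl, H.W., Hanke, M., Neubauer, A., 1996. Regularization of Inverse Problems. Kluwer, Dordrecht.

Ferré, L., Yao, A.F., 2003. Functional sliced inverse regression analysis. Statistics 37, 475–488.

Hall, P., Horowitz, J.L., 2007. Methodology and convergence rates for functional linear regression. Ann. Statist. 35, 70–91.

Hall, P., Li, K.-C., 1993. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist. 21, 867–889.

Kagan, A.M., Linnik, Yu.V., Rao, C.R., 1973. Characterization Problems in Mathematical Statistics. Wiley, New York.

Leeb, H., 2013. On the conditional distributions of low-dimensional projections from high-dimensional data. Ann. Statist. 41, 464–483.

Li, K.-C., 1991. Sliced inverse regression for dimension reduction. J. Amer. Statist. Assoc. 86, 316–327.

Lian, H., 2015. Functional sufficient dimension reduction: Convergence rates and multiple functional case. J. Statist. Plann. Inference 167, 58–68.

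Liu, Q., Lee, J., Jordan, M., 2016. A kernelized Stein discrepancy for goodness-of-fit tests. In: Proc. 33rd International Conference on Machine Learning, pp. 276–284.

Stein, C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In: Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol. 2, pp. 583–602.

Tikhomirov, A.N., 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. 25, 790–809.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.
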